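# Quantum Lower Bounds for Exactly Solving Time-independent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many quantum queries to the transition probabilities are needed to solve exactly a time-independent Markov decision process (MDP) with $S$ states and $A$ actions. We treat two settings. (1) With a finite horizon $H$, computing an optimal policy or the optimal V-value function takes $\Omega(S^2\min\{A,H\sqrt A\})$ queries. Hence the algorithm **QVI-1** of Luo et al. is optimal up to a logarithm when $H\le\sqrt A$, and no asymptotic quantum speedup exists when $H\ge\sqrt A$. (2) With a fixed discount factor and error $0\le\epsilon\le(SA)^{-C}$, for a constant $C$, the complexity is $\tilde\Theta\big(S^2\sqrt{A\min\{S,A,\log(1/\epsilon)\}}\big)$. The tilde hides only powers of $\log(SA)$, and a new algorithm attains the bound. The lower bounds assume that $S$, $A$ and $H$ exceed a constant and that probabilities may have enough bits: order $H\log(SA)$ in (1), and at most order $\min\{S,A\}\log(SA)$ in (2).

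## 1 Introduction

The Bellman recursion maximizes over actions at every state and time step, so it invites quantum search. Luo et al. (2025) study this in the *exact dynamics setting*, where an oracle returns one transition probability per query. Their algorithm **QVI-1** finds an optimal policy and its value with $O(S^2\sqrt A\,H\log(SH))$ queries. Following Chen and Wang (2017), they also prove a classical lower bound of $\Omega(S^2A)$. They give no quantum lower bound for this oracle.

Their classical hard instances are time-independent. Such an instance can be read in full with $S^2A$ queries, so **QVI-1** wins on it only when $H$ is below roughly $\sqrt A$. There is a reason to hope for more. **QVI-1** searches the same list of $A$ actions $H$ times, while $H$ simultaneous searches in one list cost only $O(\sqrt{AH})$ queries.

Earlier work does not decide whether this saving is available. The bounds of Wang et al. (2021), Ambainis et al. (2025) and Doriguello (2026) concern a generative model and are polynomial in $1/\epsilon$. Ronagh (2019) proves an $\Omega(\sqrt{SA})$ bound for deterministic dynamic programs. Apers and Gribling (2023) solve tall linear programs, which include discounted MDPs, with polylogarithmic dependence on $1/\epsilon$, but their lower bound does not grow with the precision.

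We therefore ask: *can a quantum algorithm exploit time-independence to solve an MDP exactly with fewer queries than backward induction?* Up to logarithms, the only better option is to read the whole input. Our results, summarized in Table 1, are as follows.

- In the finite-horizon setting (Section 3), we prove a lower bound of $\Omega(S^2\min\{A,H\sqrt A\})$ for zero or exponentially small error. It applies to policies and to values separately.
- In the discounted setting with a fixed discount factor (Section 4), we give an algorithm, **Lazy-QVI**, whose cost grows as $\sqrt{\log(1/\epsilon)}$. We prove a matching lower bound for $\epsilon\le(SA)^{-C}$. In particular, exact solution has no asymptotic quantum speedup when $A\le S$.

| Goal | Upper bound from **QVI-1** or reading the input | Quantum query complexity |
|---|---|---|
| Finite horizon, exact $\pi^*$ or $V_0^*$ | $S^2\min\{A,H\sqrt A\}$ | $S^2\min\{A,H\sqrt A\}$ [Theorem 3.1] |
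| Discounted, error $\epsilon\le(SA)^{-C}$ | $S^2\min\{A,\sqrt A\log\frac1\epsilon\}$ | $S^2\sqrt{A\min\{S,A,\log\frac1\epsilon\}}$ [Theorems 4.1, 4.2] |
| Discounted, exact $\pi^*$ or $V^*$ | $S^2A$ | $S^2\min\{A,\sqrt{SA}\}$ [Theorems 4.1, 4.2] |

*Table 1. Time-independent MDPs, up to powers of $\log(SA)$. The discount factor is fixed. The lower bounds require the bit lengths stated in the theorems.*

## 2 Preliminaries

**Notation.** We write $[n]=\{0,\dots,n-1\}$, and $\{x\}$ for the fractional part of a real number. Errors of vectors are measured in $\|\cdot\|_\infty$. We set $\log(1/0)=\infty$.

**MDP preliminaries.** A time-independent MDP has rewards $r(s,a)\in[0,1]$ and transition rows $P_{s,a}=P(\cdot\mid s,a)$. Its Bellman operator is
$$(\mathcal Tv)(s)=\max_a\,[r(s,a)+\gamma P_{s,a}^{\mathrm T}v].$$
In the finite-horizon setting, $\gamma=1$, $V_H^*=0$ and $V_h^*=\mathcal TV^*_{h+1}$. In the discounted setting, $\gamma\in(0,1)$, $\Gamma=1/(1-\gamma)$ and $V^*=\mathcal TV^*$.

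The *value task* is to output $V_0^*$ (or $V^*$) with error at most $\epsilon$. The *policy task* is to output a deterministic policy whose value $V_0^\pi$ (or $V^\pi$) has that accuracy. Policies may depend on time in the finite-horizon setting and are stationary in the discounted setting. An algorithm must succeed with probability at least $0.9$ on every input.

**Quantum preliminaries.** We use the oracle of Luo et al. without its time register.

**Definition 2.1 (Quantum oracle of an MDP).** Rewards and probabilities are multiples of $2^{-p}$. The oracle acts as
$$|s,a,s'\rangle|x\rangle\mapsto|s,a,s'\rangle\,|x\oplus(r(s,a),P(s'\mid s,a))\rangle .$$

Controlled queries are allowed, and only queries are counted. We use three standard facts about a list of length $n$.

- With bounded error, its maximum can be found with $O(\sqrt n)$ queries (Dürr and Høyer, 1996).
- If $k\ge1$ entries are marked, a uniformly random marked entry can be found with $O(\sqrt{n/k})$ expected queries, without knowing $k$ (Boyer et al., 1998).
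- If at most $k$ entries are marked, for a known $k\ge1$, all of them can be found with certainty using $O(\sqrt{nk})$ queries (see van Apeldoorn et al., 2023, Lemma 3.2).

## 3 Finite-horizon Setting

### 3.1 Limit of the Speedup on $A$

**Theorem 3.1 (Lower bound for finite-horizon MDPs).** *There is an absolute constant $C$ with the following property. Let $S,A,H\ge C$, $0\le\epsilon\le(SA)^{-CH}$ and $p\ge CH\log_2(SA)$. On time-independent MDPs, the value task and the policy task each require*
$$\Omega\big(S^2\min\{A,H\sqrt A\}\big)$$
*quantum queries.*

**QVI-1** and reading the input together match this bound up to a factor $O(\log(SA))$. Luo et al. likewise take $p$ to be sufficiently large.

### 3.2 Technical Overview of the Lower Bound

We make the Bellman recursion perform a sequence of searches in one table, where each result determines the next key.

**Definition 3.2 (Lookup chain).** Fix integers $K,R\ge2$. In the *plain* variant, a label is a key $k\in[K]$, and $\ell_t(k)=k$. In the *stamped* variant, a label is a pair in $[R]\times[K]$, and $\ell_t(k)=(t,k)$. Let $L$ be the number of labels.

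An *item* consists of a label and a *payload* $\rho\in K^{-R}\mathbb Z\cap[0,1)$. Let $\Sigma$ be the set of items. A *table* is a list of $N=64L$ items.

A *run* starts from a given $v_0\in[0,1)$ and has at most $R$ steps. Step $t$ sets
$$k_t=\lfloor Kv_t\rfloor\bmod K,\qquad v_{t+1}=\{Kv_t\}+\rho_t. \tag{1}$$
The step either *skips*, with $\rho_t=0$, or *uses* a previously unused position with label $\ell_t(k_t)$ and payload $\rho_t$.

A *solution* is a run with $R$ steps and at most $R/4$ skips. A key sequence is *good* if it belongs to a solution and at most $10^4R$ positions carry one of its labels $\ell_t(k_t)$.

Each item will be one transition row. To make a row cost $\Omega(S)$ queries, we add noise that cancels in the Bellman recursion. Kashin (1977) proved that, for an absolute $\alpha\in(0,1)$ and every $d$, there is a $d$-dimensional subspace $\mathcal C\subset\mathbb R^{2d}$ with
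$$\|x\|_1\ge\alpha\sqrt d\,\|x\|_2\qquad\text{for all }x\in\mathcal C. \tag{2}$$
Let the columns of $G\in\mathbb R^{2d\times d}$ be an orthonormal basis of $\mathcal C$.

**Definition 3.3 (Masked oracle).** Take $m$ independent uniformly random tables and a number $B\ge1$. Each of the $mN$ positions $i$ has a public injection $c_i:\Sigma\to\mathbb R^d$ with $\|c_i(\cdot)\|_2\le B$. Its item $\sigma_i$ is stored as
$$z_i=Gc_i(\sigma_i)+u_i .$$
The *masks* $u_i$ are independent centered isotropic Gaussians on $\mathcal C^\perp$ with standard deviation $M=(mNdB)^4$. In a *masked oracle*, each query address XORs into the answer register a bit string that is a measurable function of a single coordinate $z_{ij}$.

**Theorem 3.4 (Lower bound for lookup chains).** *Let $d$ and $R$ exceed an absolute constant, let $R^2\le L$, and fix a starting point for each table. Suppose that an algorithm with a masked oracle outputs a key sequence for each table, and that the expected fraction of good sequences is at least $0.85$. Then it makes $\Omega(mdR\sqrt L)$ queries.*

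The proof, in Appendix A.1, uses the logarithm of a weighted count of runs as a potential. One random item changes this potential by $O(1/\sqrt L)$ in root mean square. The compressed oracle of Zhandry (2019) turns it into an adversary matrix with negative weights, in the sense of Høyer et al. (2007). A Fourier argument on the masks then gains the factor $d$. Chung et al. (2021) also derive compressed-oracle bounds for chains from classical estimates, although their bounds concern the number of parallel rounds.

To deduce Theorem 3.1, we simulate a plain chain with a constant number of states and four time steps per lookup. We take $m,d=\Theta(S)$, $L=\Theta(A)$ and $R=\Theta(\min\{H,\sqrt A\})$. Balaji et al. (2019) earlier simulated arithmetic programs by rescaled value iteration to prove computational hardness. Our construction is in Appendices A.2 and A.3.

## 4 Discounted Setting

In this section $\gamma\in(0,1)$ is fixed. Constants and exponents of logarithms may depend on $\gamma$.

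### 4.1 Technical Overview of Lazy-QVI

Quantum value iteration searches at every state for every bit of precision. **Lazy-QVI** first locates the states whose values need to change. It also replaces a poor action by a *random* acceptable one, so that each state changes its action only $O(\log(SA))$ times. This combines the halving argument of Dürr and Høyer (1996) with the permanent elimination of actions used by Ye (2011).

**Algorithm 1: Lazy-QVI$(\epsilon)$.** Fix an integer $J$ with $\gamma^J\le1/(144\Gamma^3)$. Start from any policy $\pi$ and repeat the following phase.

1. Read the rows of $\pi$ not yet known and compute $V^\pi$. Find $\Delta=\|\mathcal TV^\pi-V^\pi\|_\infty$. If $\Gamma\Delta\le\epsilon$, return $\pi$ and $V^\pi$.
2. Set $\theta=\Delta/(9\Gamma)$, $\tau=\theta/(8\Gamma)$ and $v=V^\pi$.
3. Repeat $J$ times: find all $s$ with $(\mathcal Tv)(s)>v(s)+\tau$, and simultaneously set $v(s)\leftarrow(\mathcal Tv)(s)$ at these states.
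4. Define $\hat g(s,a)=v(s)-r(s,a)-\gamma P_{s,a}^{\mathrm T}v$. Wherever $\hat g(s,\pi(s))>2\theta$, replace $\pi(s)$ by a uniformly random member of $\{a:\hat g(s,a)\le\theta\}$.

**Theorem 4.1 (Correctness and complexity of Lazy-QVI).** *Let $S,A\ge2$ and $0\le\epsilon\le1/2$, with $p$ arbitrary. Using **Lazy-QVI**, or reading the input when that is cheaper, both tasks can be solved with*
$$O\Big(S^2\sqrt{A\min\{S,A,\log(1/\epsilon)\}}\;\log^{O(1)}(SA)\Big)$$
*quantum queries.*

### 4.2 Quantum Lower Bound for Discounted MDPs

A stationary value function cannot reuse a state for successive lookups. We therefore use stamped chains and store step $t$ at scale $(SA)^{-\Theta(t)}$. The algorithm does not know which state holds the next item, so each lookup is a search through the actions of $\Theta(R)$ states.

**Theorem 4.2 (Lower bound for discounted MDPs).** *There is a constant $C=C(\gamma)$ with the following property. Let $S,A\ge C$ and $0\le\epsilon\le(SA)^{-C}$, and put*
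$$R_\epsilon=\min\{S,\ A,\ \log(1/\epsilon)/\log(SA)\}.$$
*If $p\ge CR_\epsilon\log_2(SA)$, then the value task and the policy task each require $\Omega(S^2\sqrt{AR_\epsilon})$ quantum queries.*

Both theorems are proved in Appendix B.

## 5 Conclusion

For exact finite-horizon planning with sufficiently precise entries, time-independence improves on **QVI-1** by more than a logarithm only when the algorithm can afford to read the whole input. For a fixed discount factor and small error, the cost grows as the square root of the number of bits requested, until that number reaches about $\min\{S,A\}$. Our results do not determine the finite-horizon complexity at inverse-polynomial error, or the dependence on $\Gamma$.

## Appendix A Finite-horizon Setting

### A.1 Lookup Chains (Proof of Theorem 3.4)

**Lemma A.1 (Uniform keys).** *Suppose that each $\rho_t$ in (1) is a fixed function of $k_0,\dots,k_t$.*

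1. *If $v_0$ is uniform on $[0,1)$, the keys are independent and uniform, and each $\{Kv_t\}$ is uniform.*
2. *If $v_0\bmod1$ is uniform on a translate of $K^{-R}\mathbb Z$ modulo $1$, the first $R$ keys are independent and uniform.*

**Proof.** Let $v\bmod1$ be uniform on a translate of $K^{-j}\mathbb Z$, with $j\ge1$. Its leading base-$K$ digit is uniform and independent of $\{Kv\}$, which is uniform on a translate of $K^{-(j-1)}\mathbb Z$. Given the keys so far, adding the payload only translates this grid. Induction gives the second claim. The same argument with the uniform law on $[0,1)$ gives the first. ∎

#### A.1.1 A potential on partial tables

Consider one table, and let $D\in(\Sigma\cup\{\perp\})^N$ be a partial table. Let $n_t(D)$ count its items with a label in $\ell_t([K])$, and put $q_t(D)=1+8n_t(D)/K$. Give a run $\mathcal R$ the weight $w(\mathcal R)=4^{\#\text{uses}-\#\text{skips}}$. Define
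$$W(D)=\sum_{\mathcal R\text{ in }D}w(\mathcal R)\prod_{t=|\mathcal R|}^{R-1}q_t(D),\qquad \Phi(D)=\min\{\ln W(D),\Phi_*\},\qquad\Phi_*=R\ln2 .$$
The sum includes the empty run. Thus $\Phi\ge0$, and $\Phi$ does not decrease when an item is added. The empty table has $\Phi\le\ln(4/3)$. A solution has weight at least $2^R$, so $\Phi(D)=\Phi_*$ whenever $D$ contains one.

**Lemma A.2.** *Let $D'$ be obtained by placing a uniform item at an empty position of $D$. Then $\mathbb E(\Phi(D')-\Phi(D))^2\le\beta^2$, where $\beta=11/\sqrt L$.*

**Proof.** The new item raises $n_t$ for exactly $RK/L$ values of $t$. Every product of the $q_t$ therefore grows by a factor at most $e^{8R/L}$. Hence
$$W(D')\le e^{8R/L}(W(D)+Z),$$
where $Z$ is the contribution of the runs through the new item, computed with the old $q_t$.

Such a run consists of a run $\mathcal R$ in $D$ of some length $t$, the new item, and $j\ge0$ further steps in $D$. The new label matches with probability $1/L$. Independently, the new payload makes $v_{t+1}\bmod1$ uniform on a translate of $K^{-R}\mathbb Z$.

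By Lemma A.1, a fixed sequence of $j$ further choices is valid with probability at most $K^{-\#\text{uses}}$. The expected total weight of these continuations is thus at most
$$\prod_{t'=t+1}^{t+j}\Big(\frac14+\frac{4n_{t'}}K\Big)\le2^{-j}\prod_{t'=t+1}^{t+j}q_{t'} .$$
The new item contributes a factor $4$. Summing over $j$ and $\mathcal R$ gives $\mathbb EZ\le8W(D)/L$. Since $\ln(1+x)\le\sqrt x$,
$$0\le\Phi(D')-\Phi(D)\le8R/L+\sqrt{Z/W(D)} .$$
As $R\le\sqrt L$, the root mean square is at most $(8+\sqrt8)/\sqrt L$. ∎

#### A.1.2 The adversary matrix

Let $|{+}\rangle$ be the uniform unit vector in $\mathbb C^\Sigma$, and let $Q=I-|{+}\rangle\langle{+}|$. The map $E=Q+|{\perp}\rangle\langle{+}|$ is an isometry into $\mathbb C^{\Sigma\cup\{\perp\}}$. Regard $\Phi$ as a diagonal matrix. For table $g$, set
$$\Xi_g=(E^{\otimes N})^*\,\Phi\,E^{\otimes N},\qquad\text{and let }\ \Xi=\sum_g\Xi_g .$$
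Then $0\preceq\Xi_g\preceq\Phi_*I$. We need three further properties.

**(a)** The uniform superposition gives $\Xi$ expectation at most $m\ln(4/3)$, because $E|{+}\rangle=|{\perp}\rangle$.

**(b)** Let $\operatorname{diag}_i$ delete all matrix entries between inputs that differ at position $i$. Then $\|\Xi-\operatorname{diag}_i\Xi\|\le4\beta$.

Only the table containing $i$ matters. Fix a partial table $D$ on its other positions. Let $\mathsf D$ be the diagonal matrix of the increments of $\Phi$ caused by each item at position $i$. Conjugation by $E$ at that position gives the block $\Phi(D)I+Q\mathsf DQ$, and Lemma A.2 gives
$$\|Q\mathsf DQ-\mathsf D\|\le2\|\mathsf D|{+}\rangle\|\le2\beta .$$
Conjugation at the other positions preserves this bound. So $\Xi$ is within $2\beta$ of a matrix fixed by $\operatorname{diag}_i$, which is a contraction. This proves (b).

**(c)** Let $o$ be a proposed solution, given as a list of at most $R$ positions and their items. Let $\Pi_o$ project onto the tables that contain it, with $\Pi_o=0$ if the listed items do not form a solution. Then
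$$\Xi_g\succeq\Phi_*\big(0.45\,\Pi_o-(I-\Pi_o)\big). \tag{3}$$

Indeed, $\langle\sigma|E|\sigma\rangle=1-1/|\Sigma|$. Apply $E^{\otimes N}$ to a unit vector in the range of $\Pi_o$ and measure. The resulting partial table contains $o$ with probability at least $(1-1/|\Sigma|)^{2R}\ge0.9$. Thus $\|\Xi_g^{1/2}\Pi_o\psi\|^2\ge0.9\,\Phi_*\|\Pi_o\psi\|^2$ for every $\psi$. Now (3) follows from $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$.

#### A.1.3 The factor $d$

We show that outputting solutions, with average success probability at least $0.8$, takes $\Omega(mdR/\beta)$ masked queries.

Purify the input. Position $i$ has the register $\mathbb C^\Sigma\otimes L^2(\mathcal C^\perp)$, initialized to $|{+}\rangle$ times the square root of the Gaussian density. In the Hadamard basis of the answer register, a query is a direct sum of multiplication operators $\chi(z_{ij})$ with $|\chi|=1$. We work with the Fourier variable $\omega_i\in\mathcal C^\perp$ of each mask, using the kernel $e^{-\mathrm i\langle\omega_i,u_i\rangle}$.

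*The progress operator.* Put
$$d_0=\frac{\alpha^2d}{32}\ge1,\qquad\xi=\frac1{200mNd},\qquad\delta=\frac{\xi}{B\sqrt d},\qquad\operatorname{wt}(x)=\sum_j\min\{1,|x_j|/\delta\}.$$
The function $\operatorname{wt}$ is subadditive. For $x\in\mathcal C$, let $U_i(x)$ multiply $|\sigma_i\rangle$ by $e^{\mathrm i\langle x,Gc_i(\sigma_i)\rangle}$. We claim that
$$x\in\mathcal C,\ \operatorname{wt}(x)\le8d_0\quad\Longrightarrow\quad\|U_i(x)-I\|\le\xi. \tag{4}$$
At most $8d_0=\alpha^2d/4$ coordinates of $x$ exceed $\delta$ in absolute value. Hence $\|x\|_1\le\frac\alpha2\sqrt d\|x\|_2+\delta\alpha^2d/4$. By (2), $\|x\|_2\le\delta\sqrt d$, which gives (4).

For $\omega\in\mathcal C^\perp$, let $\operatorname{dist}(\omega)=\inf_{x\in\mathcal C}\operatorname{wt}(\omega+x)$. Choose $x(\omega)\in\mathcal C$ attaining this infimum to within $1$. Taking the first suitable point of a countable dense set makes the choice measurable. Let $\phi(\omega)$ be $2-\operatorname{dist}(\omega)/d_0$, clipped to $[0,1]$. Define
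$$\mathcal E_{i,\omega}(X)=\phi(\omega)\,U_i(x(\omega))\,X\,U_i(x(\omega))^*+(1-\phi(\omega))\operatorname{diag}_iX .$$
These maps commute with each other and with every $\operatorname{diag}_{i'}$. They preserve the order $\preceq$, do not increase norms, and fix diagonal matrices.

The progress operator $\tilde\Xi$ acts at the frequencies $(\omega_i)_i$ as the matrix obtained by applying all the maps $\mathcal E_{i,\omega_i}$ to $\Xi$. Operations that make no query do not change its expectation.

*Initial progress.* Initially, each $\omega_i$ is Gaussian with standard deviation $1/(2M)$, so $\mathbb E\|\omega_i\|_1\le d/M$. Since $M\ge100mNd/\delta$, all positions have $\|\omega_i\|_1\le\delta$ with probability at least $0.99$.

In that event $\phi(\omega_i)=1$ and $\operatorname{wt}(x(\omega_i))\le3$. By (4), the matrix $\tilde\Xi$ at these frequencies differs from $\Xi$ by at most $2mN\xi\|\Xi\|\le0.01m\Phi_*$. By (a), the initial expectation is at most
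$$m\ln(4/3)+0.02\,m\Phi_*\le0.06\,m\Phi_* .$$

*Final progress.* The right side of (3) is diagonal, so (3) remains valid after applying the maps $\mathcal E_{i,\omega_i}$. Split the final state according to the algorithm's output. The final expectation is at least
$$m\Phi_*(0.45\cdot0.8-0.2)=0.16\,m\Phi_* .$$

*One query.* It suffices to bound the commutator of $\tilde\Xi$ with $\chi(z_{ij})$. Fix the frequencies at all other positions and apply their maps to $\Xi$. Write the result as $X^{\mathrm d}+X^{\mathrm o}$, where $X^{\mathrm d}$ is its image under $\operatorname{diag}_i$. By (b), $\|X^{\mathrm o}\|\le4\beta$. Dropping the index $i$, we have
$$\tilde\Xi=X^{\mathrm d}+\phi(\omega)\,U(x(\omega))X^{\mathrm o}U(x(\omega))^* ,$$
and $X^{\mathrm d}$ commutes with $\chi(z_j)$.

Split the $j$th unit vector as $e_j=e'+e''$, with $e'\in\mathcal C^\perp$ and $e''\in\mathcal C$. By (2), $e'\ne0$. We have $z_j=\langle e',u\rangle+\langle e'',Gc(\sigma)\rangle$.

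Write $\omega=\omega^\circ+\lambda e'$ with $\omega^\circ\perp e'$. Multiplication by $U(\lambda e'')$ in the Fourier domain translates $u$ by $\langle e'',Gc(\sigma)\rangle e'/\|e'\|^2$. Therefore
$$\chi(z_j)=U(\lambda e'')\,\chi(\langle e',u\rangle)\,U(\lambda e'')^* .$$
It remains to bound the commutator of $\chi(\langle e',u\rangle)$ with
$$Y(\omega)=\phi(\omega)\,U(x(\omega)-\lambda e'')\,X^{\mathrm o}\,U(x(\omega)-\lambda e'')^* .$$
The operator $\chi(\langle e',u\rangle)$ acts only on the variable $\lambda$, so it commutes with $Y(\omega^\circ)$. We compare $Y(\omega)$ with $Y(\omega^\circ)$.

Since $\omega+\lambda e''=\omega^\circ+\lambda e_j$, we have $|\operatorname{dist}(\omega)-\operatorname{dist}(\omega^\circ)|\le1$. Hence $|\phi(\omega)-\phi(\omega^\circ)|\le1/d_0$. If $\phi(\omega^\circ)>0$, then the vector
$$x(\omega)-\lambda e''-x(\omega^\circ)=(\omega+x(\omega))-(\omega^\circ+x(\omega^\circ))-\lambda e_j$$
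lies in $\mathcal C$ and has weight at most $(2d_0+2)+(2d_0+1)+1\le8d_0$. So (4) applies to it. In all cases,
$$\|Y(\omega)-Y(\omega^\circ)\|\le4\beta(1/d_0+2\xi)\le8\beta/d_0 .$$
One query thus changes the progress by at most $16\beta/d_0$. The total change is at least $0.1m\Phi_*$, so $\Omega(mdR\sqrt L)$ queries are needed.

#### A.1.4 From keys to solutions

Take the algorithm in Theorem 3.4. Enlarge its oracle so that it also reports each $z_{ij}$ with a sufficiently large finite range and precision. This is still a masked oracle. Since $G^{\mathrm T}z_i=c_i(\sigma_i)$ and $c_i$ is injective, with probability at least $0.99$ every item can be decoded from its $2d$ coordinates.

For each table, search for up to $10^4R$ positions carrying the labels of the reported keys, and read them. If the key sequence is good, these positions contain a solution. This costs $O(md\sqrt{LR})$ further queries and gives average success probability at least $0.84$. For $R$ above an absolute constant, the extra cost is less than half the bound just proved. Theorem 3.4 follows. ∎

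### A.2 From Networks to MDPs

Let $d=\lfloor(S-2)/6\rfloor$. A *network* consists of a public vector $y^0\in\mathbb R^d$ and a map
$$F_\iota(y)=\max_{a\in[A]}\langle c_{\iota,a},y\rangle\qquad(\iota\in[d]),$$
where $\|y^0\|_\infty\le B$, $\|c_{\iota,a}\|_1\le B$ and $1\le B\le A^{O(1)}$. Its coordinates are called *gates*. Each table position $i$ supplies exactly one of the linear forms, namely $c_i(\sigma_i)$. All other forms are public. We fill unused actions by repeating a public form, and we set unused gates to zero.

**Lemma A.3 (Simulation).** *Let $p\ge1+\log_2S$. There is an $\eta$ with $(SA)^{-O(1)}\le\eta\le1/(8B)$, depending only on $S,m,N,B$, for which the following holds. In each setting, the network defines a time-independent MDP whose oracle is a masked oracle and whose transition probabilities are at least $1/(4S)$. With probability at least $0.99$ over the masks:*

1. *(Finite horizon.) For $1\le n\le H$, an estimate of $V^*_{H-n}$ with error $\epsilon'$ yields $F^{\lfloor(n-1)/2\rfloor}(y^0)$ with error at most $2S\eta^{-n}(\epsilon'+2SH^22^{-p})$.*
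2. *(Discounted.) Let $\zeta=(\gamma\eta)^2$. An estimate of $V^*$ with error $\epsilon'$ yields the unique solution of $y=y^0+\zeta F(y)$ with error at most $2\eta^{-1}(\epsilon'+2S\Gamma^22^{-p})$.*

**Proof.** Put $z_{\iota,a}=Gc_{\iota,a}$ for a public form, and add the mask for a hidden form. In both cases $\langle z_{\iota,a},Gy\rangle=\langle c_{\iota,a},y\rangle$.

Let $B'=2B+100mNM\sqrt d$ and $\eta=1/(4SB')$. Since $mN\le SA$, the number $1/\eta$ is polynomially bounded. By Markov's inequality, with probability at least $0.99$ all coordinates of all $z_{\iota,a}$ lie in $[-B',B']$. Clip them to this interval.

Introduce $3d+1$ variables: $y\in\mathbb R^d$, $x\in\mathbb R^{2d}$ and a scalar $o$. Each variable has a state $s$ and a twin state $\bar s$. Twins and leftover states are *neutral*. Fix a $p$-bit distribution $\nu$ on the states with all entries at least $1/(2S)$. Every action at a neutral state has reward $1/2$ and transition row $\nu$.

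At a variable state $s$, take the reward $1/2+b_s$. Starting from $\nu$, let action $a$ add $w_{s,a}(s')$ to the probability of each variable state $s'$ and subtract the same amount from its twin. All neutral states have the same value. Identify each variable with the value of its state minus this common value. The Bellman update of variable $s$ is then
$$b_s+\gamma\max_a\langle w_{s,a},(y,x,o)\rangle .$$

For the finite horizon, choose $b$ and $w$ to give the updates
$$o\leftarrow\tfrac12,\qquad x\leftarrow\eta Gy,\qquad y_\iota\leftarrow\eta y^0_\iota(1-2o)+\eta\max_a\langle z_{\iota,a},x\rangle .$$
Here $|b_s|\le1/2$ and $|w_{s,a}(s')|\le1/(4S)$, so this is a valid MDP with the stated lower bound on its probabilities. All variables start at zero. If nothing was clipped, induction gives $y=\eta^{2j+1}F^j(y^0)$ after $2j+1$ updates, and $x=\eta^{2j+2}GF^j(y^0)$ after $2j+2$ updates.

In the discounted setting, use the same $b$ and $w$ but delete the coefficients of $o$. The Bellman equation becomes $x=\gamma\eta Gy$ and $y=\eta y^0+\zeta F(y)$. Thus $y/\eta$ solves the stated equation. Its solution is unique because $\zeta B<1$.

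Finally, round each $b_s$ and $w_{s,a}(s')$ toward zero to a multiple of $2^{-p}$. Rows still sum to one. Rewards are public, and each probability depends on at most one masked coordinate. Rounding changes $\mathcal Tv$ by at most $2^{-p}(1+S\|v\|_\infty)$. It therefore changes the optimal values by at most $2SH^22^{-p}$, or $2S\Gamma^22^{-p}$ in the discounted setting. Taking differences of values, applying $G^{\mathrm T}$ where needed, and rescaling gives the stated errors. ∎

**Piecewise linear functions.** A continuous piecewise linear function $f$ with $n$ breakpoints is an affine function plus a sum of $n$ terms $s_i\max\{0,v-v_i\}$. Separating the signs of the $s_i$ gives $f=f^+-f^-$, where each of $f^\pm$ is a maximum of at most $n+1$ affine functions. Their coefficients are polynomially bounded if $n$, $f(0)$, the breakpoints and the slopes are. Thus two gates compute $f$, given a gate that holds the constant $1$.

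Call $v\in[0,2)$ *safe* if $\{Kv\}\le1-1/(100R)$. On safe points define
$$f_0(v)=\{Kv\},\qquad f_1(v)=\lfloor Kv\rfloor\bmod K,\qquad f_2(v)=f_1(v)^2 .$$
Interpolate each function linearly between the safe intervals, and extend it by constants outside them. Each has at most $4K$ breakpoints and slopes at most $100RK^3$ in absolute value. Moreover, $0\le f_1\le K-1$ everywhere.

### A.3 Lower Bound for Finite-horizon MDPs (Proof of Theorem 3.1)

Use plain chains with
$$K=\lfloor A/100\rfloor,\qquad R=\min\{\lfloor(H-1)/4\rfloor,\lfloor\sqrt K/10\rfloor\},\qquad m=\lfloor(d-1)/8\rfloor .$$
Choose each public starting point uniformly in $[0,1)$. In (1), let $\rho_t$ be the largest payload with label $k_t$, and skip if there is none.

*The keys are usually good.* By Lemma A.1, the keys are independent, uniform and independent of the table. For a given table, the possible failures have the following probabilities.

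- Two keys coincide with probability at most $R^2/K\le0.01$.
- Some $v_t$ with $t<R$ is unsafe with probability at most $0.01$.
- Each step skips with probability at most $e^{-64}$, so there are more than $R/4$ skips with probability at most $4e^{-64}$.
- The expected number of positions carrying one of the keys is at most $64R$, so it exceeds $10^4R$ with probability at most $0.0064$.

Thus, with probability at least $0.97$, the process is a solution with safe points and a good key sequence.

*The network.* One shared gate holds the constant $1$ and copies itself. Each table has eight gates: $v$, six gates $\varphi_j^\pm$ for $j=0,1,2$, and a record $\varrho$. Write $\varphi_j=\varphi_j^+-\varphi_j^-$. The updates are
$$\varphi_j^\pm\leftarrow f_j^\pm(v),\qquad\varrho\leftarrow4K\varrho+\varphi_1,$$
$$v\leftarrow\max\Big\{\varphi_0,\ \max_{(\kappa,\rho)\text{ in the table}}\big[\varphi_0+\rho-\varphi_2+2\kappa\varphi_1-\kappa^2\big]\Big\}.$$
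Initially $v=v_0$, $\varphi_j^\pm=f_j^\pm(v_0)$ and $\varrho=0$. Each gate has at most $A$ forms, all coefficients are polynomially bounded in $A$, and an item is determined by its form.

Suppose that $\varphi_j=f_j(v_t)$ with $v_t$ safe. The bracket then equals $\{Kv_t\}+\rho-(k_t-\kappa)^2$, which is less than $\varphi_0$ unless $\kappa=k_t$. So $v$ becomes $v_{t+1}$. By induction, after $i<2R$ iterations,
$$v=v_{\lceil i/2\rceil},\qquad\varphi_j=f_j(v_{\lfloor i/2\rfloor}).$$

At every iteration, $0\le\varphi_1\le K-1$. Hence, after $i\ge2R$ iterations, $\varrho/(4K)^{i-2R}$ is within $1/4$ of the integer whose base-$4K$ digits are $k_0,k_0,k_1,k_1,\dots,k_{R-1},k_{R-1}$. An estimate of $F^i(y^0)$ with error $1/8$ therefore reveals the keys.

*The value task.* Apply Lemma A.3 with $n=H$. For large $C$, the assumptions on $\epsilon$ and $p$ make the error less than $1/8$. An algorithm for the value task thus yields a good key sequence for each table with probability at least $0.9-0.03-0.01>0.85$. Fix starting points that preserve the average success probability. Theorem 3.4 gives
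$$\Omega(mdR\sqrt K)=\Omega\big(S^2\min\{H\sqrt A,A\}\big).$$

*The policy task.* Under any policy, every state has probability at least $1/(4S)$ at every time $h\ge1$. Switching from the returned policy $\pi$ to an optimal one at time $h$ gains at most $\epsilon$. Hence $\|V_h^*-V_h^\pi\|_\infty\le4S\epsilon$ for all $h$.

Read the rows that $\pi$ uses in the last $4R+1$ steps, evaluate it, and apply Lemma A.3 with $n=4R+1$. This recovers the keys at an extra cost of $O(S^2R)$ queries. For $A\ge C$, that cost is less than half the lower bound. ∎

## Appendix B Discounted Setting

### B.1 Correctness and Complexity of Lazy-QVI (Proof of Theorem 4.1)

First assume that all search subroutines succeed. Let
$$g(s,a)=V^*(s)-r(s,a)-\gamma P_{s,a}^{\mathrm T}V^*\ge0,\qquad g_\pi(s)=g(s,\pi(s)).$$
We have $V^*-V^\pi=\sum_{j\ge0}(\gamma P_\pi)^jg_\pi$ and $V^\pi\le\mathcal TV^\pi\le V^*$. Together with the contraction property of $\mathcal T$, these give
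$$\Delta\le\|V^*-V^\pi\|_\infty\le\Gamma\Delta,\qquad\Delta/\Gamma\le\|g_\pi\|_\infty\le\Gamma\Delta. \tag{5}$$
In particular, the output is correct whenever the algorithm returns.

*Progress in one phase.* Step 3 maintains $V^\pi\le v\le V^*$. Each iteration produces a vector that is at least $\mathcal Tv-\tau$. Since $\gamma^J\Gamma\Delta\le\tau/2$, at the end we have
$$\|V^*-v\|_\infty\le\gamma^J\Gamma\Delta+\Gamma\tau\le\theta/4 .$$
Hence $|\hat g-g|\le\theta/4$. By (5), some current action has $g\ge9\theta$, so every phase replaces an action. Afterwards $\|g_\pi\|_\infty\le9\theta/4$, so the next value of $\Delta$ is at most $\Delta/4$.

*Number of replacements.* Consider two consecutive replacements at one state, with thresholds $\theta$ and $\theta'\le\theta/4$. Every candidate at the second replacement has $g\le5\theta'/4$, so it was also a candidate at the first. Its gap is smaller than that of the discarded action, which exceeds $7\theta'/4$.

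The discarded action was uniform among the first candidates. The expected number of candidates therefore at least halves, counting it as zero if no further replacement occurs. Put $b=\lceil\log_2(SA)\rceil+7$. With probability at least $1-SA\,2^{1-b}\ge63/64$, each state holds at most $b$ actions during the whole execution. In that event, the number of phases is
$$n_{\mathrm{ph}}=O(\min\{Sb,\log(1/\epsilon)\}).$$

*Number of value updates.* Let $n_k$ states be updated in step 3 of phase $k$. Each of them satisfies $V^*(s)-V^{\pi_k}(s)>\tau_k$. Truncating the series for $V^*-V^{\pi_k}$ after $J$ terms loses at most $\gamma^J\Gamma\Delta_k\le\tau_k/2$. So each updated state satisfies
$$\sum_{j<J}(P_{\pi_k}^jg_{\pi_k})(s)>\frac{\Delta_k}{144\Gamma^2}.$$

Let row $s$ of $\bar P$ be the sum of the rows of all actions ever held at $s$. Then $P_{\pi_k}\le\bar P$ entrywise, and $\bar P$ has row sums at most $b$.

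While an action is held, its ratio $g/\Delta_k$ is at most $\Gamma$ by (5), and $\Delta_k$ falls by a factor at least $4$ per phase. These ratios thus sum to at most $2\Gamma$, so $\sum_kg_{\pi_k}/\Delta_k\le2\Gamma b\,\mathbf1$. It follows that
$$\sum_kn_k\le144\Gamma^2\sum_{j<J}\mathbf1^{\mathrm T}\bar P^j\sum_k\frac{g_{\pi_k}}{\Delta_k}\le288\,\Gamma^3JSb^J .$$

*Query count.* Below, $\tilde O$ hides powers of $\log(SA)$. Evaluating one row coherently costs $O(S)$ queries.

In phase $k$, finding $\Delta$ takes $\tilde O(\sqrt{SA})$ row evaluations. A search over states, with an amplified search over actions inside it, lists the states in step 3 using $\tilde O(\sqrt{SA(n_k+1)})$ row evaluations. Their updates take $\tilde O(n_k\sqrt A)$ more, which is within the same bound because $n_k\le S$. All replacements together take $\tilde O(S\sqrt A)$ row evaluations.

By Cauchy–Schwarz, the total number of row evaluations is
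$$\tilde O\Big(S\sqrt A+\sqrt{SA\,n_{\mathrm{ph}}\big(n_{\mathrm{ph}}+\textstyle\sum_kn_k\big)}\Big)=\tilde O\Big(S\sqrt{A\min\{S,\log(1/\epsilon)\}}\Big).$$
There are polynomially many searches, so logarithmic amplification makes their total failure probability at most $0.01$. Abort if the query budget is exceeded. Multiplying by $O(S)$ and comparing with the cost $S^2A$ of reading the input proves the theorem. ∎

### B.2 Lower Bound for Discounted MDPs (Proof of Theorem 4.2)

Use stamped chains with
$$K=\lfloor A/100\rfloor,\qquad R=\lfloor cR_\epsilon\rfloor,\qquad m=\lfloor(d-1)/(200R)\rfloor,$$
where $c=c(\gamma)>0$ is small. Then $m=\Theta(S/R)$ and $L=RK\ge R^2$. Taking $C$ large makes $R$ large enough for Theorem 3.4.

Split each table into $64R$ *shelves* of $K$ items. A shelf *fires* at the first step $t$ for which it contains the label $(t,k_t)$. Let $\rho_t$ be the largest payload with that label on the shelves that fire at step $t$, and skip if none fires.

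*The keys are usually good.* Choose the starting points uniformly. By Lemma A.1, the keys are independent of the table. A given shelf fires at step $t$ with probability
$$\Big(1-\frac tL\Big)^K-\Big(1-\frac{t+1}L\Big)^K\ge\frac1R\Big(1-\frac1K\Big)^{K-1}\ge\frac1{eR}.$$
So each step skips with probability at most $e^{-64/e}$. Different steps use different positions, because their stamps differ. The remaining estimates of Appendix A.3 apply unchanged. With probability at least $0.97$, the points are safe and the key sequence is good.

*The network.* Let $\zeta$ be as in Lemma A.3, so $\zeta^4\le1/4$, and put $\mu_t=\zeta^{4t}$. Define a piecewise linear function $f_3$ by
$$f_3(0)=0,\qquad f_3(x)=tx\quad\text{for }x\in[\mu_t,2\mu_t],\ t\in[R].$$
Interpolate linearly in between, and extend by constants outside. This function has at most $2R+1$ breakpoints and slopes at most $2R$ in absolute value.

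We specify the network through its equation $y=y^0+\zeta F(y)$. The vector $y^0$ fixes a shared gate to $1$ and a gate $X_0$ of each table to $v_0$. It is zero elsewhere. A table has gates $X_t$ and $\varphi_{t,j}^\pm$ for each step $t$ and $j=0,1,2$, and gates $Y_w$ and $\psi_w^\pm$ for each shelf $w$. This is at most $200R$ gates. As before, a symbol without a sign denotes the difference of its two gates. The equations are
$$\varphi_{t,j}^\pm=\zeta\mu_tf_j^\pm(X_t/\mu_t),\qquad\psi_w^\pm=\zeta^3f_3^\pm(Y_w/\zeta^2),$$
$$Y_w=\zeta\max\Big\{0,\ \max_{(t,\kappa,\rho)\text{ on }w}\big[\zeta\mu_t(1+\rho-2\kappa^2)+4\kappa\varphi_{t,1}-2\varphi_{t,2}\big]\Big\},$$
$$X_{t+1}=\zeta\Big(\zeta^2\varphi_{t,0}+\max\Big\{0,\ \max_w\big[(1-t)\zeta Y_w+\psi_w-\zeta^3\mu_t\big]\Big\}\Big)\qquad(t<R-1).$$

Each right side is $\zeta$ times a maximum of at most $A$ affine forms, and an item is determined by its form. The coefficients are bounded by a polynomial in $A$ that does not depend on $\zeta$. Thus $B$ can be chosen first, and Lemma A.3 then determines $\eta$ and $\zeta$.

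*The solution.* Suppose that the points of a table are safe. We check that $X_t=\mu_tv_t$ extends to a solution of its equations.

With these values, the bracket in $Y_w$ equals $\zeta\mu_t(1+\rho-2(k_t-\kappa)^2)$. It is negative unless the label matches, and an earlier match exceeds every later one. So a shelf that never fires has $Y_w=\psi_w=0$. A shelf that fires at step $t'$, with largest matching payload $\rho$, has
$$Y_w=\zeta^2\mu_{t'}(1+\rho),\qquad\psi_w=\zeta^3t'\mu_{t'}(1+\rho).$$
Its bracket in the equation for $X_{t+1}$ is
$$\zeta^3\big[(1+t'-t)\mu_{t'}(1+\rho)-\mu_t\big].$$
This equals $\zeta^3\mu_t\rho$ if $t'=t$. It is negative if $t'<t$. It is at most zero if $t'=t+j$ with $j\ge1$, since $2(1+j)4^{-j}\le1$. A shelf that never fires also gives a negative bracket. Therefore
$$X_{t+1}=\zeta^4\mu_t(\{Kv_t\}+\rho_t)=\mu_{t+1}v_{t+1},$$
as required. The equations of one table involve only its own gates and the constant gate, and they define a contraction. So this is their unique solution.

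*Recovering the keys.* We have $k_t=\varphi_{t,1}/(\zeta\mu_t)$. By Lemma A.3, the keys can be recovered whenever
$$\epsilon+2S\Gamma^22^{-p}\le\eta\zeta^{4R}/100 .$$
The right side is at least $(SA)^{-C'R}$, where $C'$ depends only on $\gamma$. The inequality therefore holds if we choose $c$ small and then $C$ large.

As in Appendix A.3, an algorithm for the value task yields good key sequences with average probability above $0.85$, and we fix the starting points. Theorem 3.4 gives
$$\Omega(mdR\sqrt{RK})=\Omega\big(S^2\sqrt{AR_\epsilon}\big).$$
A returned policy can be evaluated with $S^2$ further queries, so the same bound holds for the policy task. ∎
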